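# A Rank Test for Finite-time Stabilization under Colored Gaussian Noise, and When It Fails

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper asks which systems described by random differential equations (RDE) can be made finite-time stable in probability by a controller that does not know the future of the noise. The plant is smooth and time-invariant, and the noise gain vanishes at the equilibrium. The noise channels are independent stationary Gaussian processes with Hölder paths and infinite spectral support. For one channel, of any intensity and any such spectrum, a Kalman-type rank condition on the linearization yields a state feedback with memory that stabilizes locally in any prescribed time. For plants linear in the state and the input, the stabilization is global and the condition is also necessary. If the noise is measured, further channels may be added, provided that each is smooth or has a power-law spectral density whose exponent is not an even integer. Two channels with rational spectra, however, defeat the test. Under two or more Ornstein–Uhlenbeck channels, however weak, no causal control steers a generic linear plant of sufficiently high order from a generic initial state to the origin.

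## I. INTRODUCTION

Finite-time stability requires a trajectory to arrive at the equilibrium rather than merely approach it. Its Lyapunov theory was developed for deterministic systems in [2] and for stochastic differential equations (SDE) in [3]. Prescribed-time controllers are available for SDE in strict-feedback form [4]; see [5] for a recent survey.

Physical disturbances are colored, and are therefore often modeled by RDE. A Lyapunov framework for RDE was built in [6]. Sanjari and Tahmasebi [1] introduced finite-time stability in probability into this framework. They proposed a Lyapunov criterion for noise of small mean square and left the design of controllers to future work. The RDE designs known to us start from a given Lyapunov function or a triangular structure. They do not say which plants admit a finite-time stabilizing controller at all.

The closest results concern controllability of linear Itô equations. For constant coefficients and square-integrable controls, algebraic tests are given in [7] and, for multidimensional noise, in [8]. Almost sure steering to the origin is obtained in [9] under the Kalman condition and additional structural hypotheses. For random coefficients, [10] gives an observability inequality and sufficient conditions that require a surjective input matrix in the drift or the diffusion. In [11], controllability of certain stochastic evolution equations is derived from samplewise controllability. To our knowledge, no algebraic test is available for causal finite-time stabilization when colored noise multiplies the state and the input.

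In this paper, we give such a test and show where it stops being valid. The noise channels are independent, stationary and Gaussian, with Hölder paths and infinite spectral support. We call a channel exceptional if it is neither smooth nor of fractional power-law type (Definition 1).

- With at most one exceptional channel, a rank condition on the linearization implies local stabilization in any prescribed time (Theorem 1). This covers every single channel, and then only the state has to be measured. No bound on the intensity and no triangular structure are needed, and the noise-free plant may be uncontrollable. For linear plants the result is global and the condition is necessary.
- With two rational channels, that is, outputs of finite-dimensional filters driven by white noise, the test fails. For Ornstein–Uhlenbeck (OU) channels it fails for generic linear plants of high enough order (Theorem 2).

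Several ingredients are borrowed. The subspace in the rank condition is the reachable subspace of a switched linear system [12]; there the controller selects the coefficients, whereas here the noise does. The operator $\nabla$ below is that of [13]. Generic time dependence was used to obtain controllability in [14], and the successive enlargement of the available directions follows the saturation method [15]. Two of our maneuvers adapt the stopping strategy of [16] and the correlation arbitrage of [17]. Gains that grow on shrinking intervals were used in [18]. The negative result rests on the fact that planar Brownian motion misses points [19].

Section II states the problem and proves four lemmas. Section III contains the main theorems, Section IV gives examples, and Section V concludes.

**Notation**: $|x|$ is the Euclidean norm, and $\|Q\|$ and $\|Q\|_F$ are the operator and Frobenius norms. For a random variable, $\|X\|_\nu=(E|X|^\nu)^{1/\nu}$. We write $D=d/dt$ and $\Delta_hv(t)=v(t+2h)-2v(t+h)+v(t)$. Positive constants $C,c$ may change from line to line.

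## II. SYSTEM DESCRIPTION AND PROBLEM STATEMENT

We study the controlled random system

$$\dot x=f(x,u)+\sum_{i=1}^l g_i(x,u)\,\xi_i(t),\qquad x(0)=x_0\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

**Assumption 1**: $f$ and $g_i$ are $C^\infty$ and vanish at $(0,0)$.

The linearization of (1) at the origin is

$$\dot x=A(\xi)x+B(\xi)u,\qquad A(\xi)=A_0+\sum_i\xi_iA_i,\quad B(\xi)=B_0+\sum_i\xi_iB_i. \tag{2}$$

The plant is called *linear* if (1) coincides with (2).

**Assumption 2**: The channels $\xi_i$ are independent, zero-mean, stationary Gaussian processes with continuous paths. Each spectral measure $\mu_i$ has infinite support, and $\int|\lambda|^{2\alpha}d\mu_i<\infty$ for some $\alpha\in(0,1)$.

Thus the paths are Hölder continuous of some order, and no channel is a finite sum of sinusoids.

**Definition 1**: A channel is

1) *smooth* if all moments of its spectral measure are finite;
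2) *fractional*, with exponent $s>0$, if it has a bounded spectral density $S(\lambda)\sim c|\lambda|^{-2s-1}$ as $|\lambda|\to\infty$, and $2s+1$ is not an even integer;
3) *exceptional* if it is neither smooth nor fractional;
4) *rational*, of relative degree $k+1$, if it has a rational spectral density $S(\lambda)\sim c\lambda^{-2k-2}$.

Rational channels are exceptional. The OU process is rational of relative degree one.

**Definition 2**: Let $\mathcal V$ be the smallest subspace that contains the ranges of $B_0,\dots,B_l$ and is invariant under $A_0,\dots,A_l$. The *rank condition* holds if $\mathcal V=\mathbb R^n$. Equivalently, the columns of the products $A_{i_1}\cdots A_{i_r}B_{i_0}$, with $0\le r<n$ and all indices in $\{0,\dots,l\}$, span $\mathbb R^n$.

**Definition 3**: A controller is *causal* if $u(t)$ is a measurable function of $t$ and of the state and the noise on $[0,t]$. It *stabilizes* (1) *in time* $T$ if there are random variables $\varrho>0$ and $\Lambda<\infty$ such that, almost surely, for all $|x_0|\le\varrho$,

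$$|x(t)|+|u(t)|\le\Lambda|x_0|\quad(t\ge0),\qquad x(t)=0,\ u(t)=0\quad(t\ge T).$$

The stabilization is *global* if one can take $\varrho=\infty$.

This property implies stability in probability, and the probability of settling by time $T$ tends to one as $x_0\to0$. In the global case it implies global stability and global finite-time stability in probability in the sense of [1], with settling time at most $T$.

The first lemma shows that, at polynomial resolution, an arbitrary spectrum behaves as if it had a definite smoothness. For a sequence $\varepsilon_j\to0$ we write $\varepsilon=\varepsilon_j$, and $O(\cdot)$ refers to $j\to\infty$.

**Lemma 1**: Let $\xi$ be one channel satisfying Assumption 2, and let $\varepsilon_j\to0$. Along a subsequence there are a number $s\in(0,\infty]$ and smooth moving averages $\zeta(t)$ of $\xi$ over $[t-\varepsilon,t]$, with spectral measures $\tilde\mu$, having the following properties.

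(a) $\|\zeta(0)-\xi(0)\|_2=O(\varepsilon^p)$ for every $p$.

(b) For every $s'\in[0,s)$ there is $q$ with $\int|\lambda|^{2s'}d\tilde\mu=O(\varepsilon^{-q})$.

(c) For every $r$, the covariance matrix of $(\zeta(0),\dots,\zeta^{(r)}(0))$ is at least $c_rI$ for large $j$, where $c_r>0$.

(d) Suppose $s=k+H<\infty$, with $k\ge0$ an integer and $H\in(0,1]$. For every $\delta>0$ there are arbitrarily large integers $a$ such that, for all large $j$, some $h\in[\varepsilon^a,2\varepsilon^a]$ satisfies $\|\Delta_h\zeta^{(k)}(0)\|_2\ge h^{H+\delta}$.

**Proof:** Let $\tau(R)=\mu\{|\lambda|>R\}\le CR^{-2\alpha}$. By a diagonal argument we may assume that

$$\phi(a)=\lim_j\frac{\log\tau(\varepsilon^{-a})}{2\log\varepsilon}\in[\alpha a,\infty]$$

exists for every integer $a\ge1$. Put $s=\liminf_{a\to\infty}\phi(a)/a\ge\alpha$. Thin and relabel the sequence so that

$$\tau(\varepsilon_j^{-a})\le\varepsilon_j^{\,2\min\{\phi(a),a^2\}-1}\qquad\text{for }1\le a\le2j.$$

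Fix a $C^\infty$ probability density $\psi$ supported in $[0,1]$. Set $\theta=\varepsilon_j^{\,j}$ and $\zeta(t)=\int\psi(y)\xi(t-\theta y)\,dy$. Then $d\tilde\mu=|\hat\psi(\theta\lambda)|^2d\mu$, and (a) follows from $|1-\hat\psi(\theta\lambda)|\le2|\theta\lambda|^\alpha$.

For (b), split the integral at $|\lambda|=\varepsilon^{-1},\dots,\varepsilon^{-2j}$. The first part is $O(\varepsilon^{-2s'})$. The last part is $O(1)$, because there $|\theta\lambda|\ge|\lambda|^{1/2}$ and $\hat\psi$ decays rapidly. Choose $s''\in(s',s)$. Since $\min\{\phi(a),a^2\}\ge s''a-C$, the other parts sum to at most $\varepsilon^{-C'}\sum_{a\ge1}\varepsilon^{2(s''-s')a}$. This proves (b).

For (c), take a bounded open interval containing more than $r$ points of the support of $\mu$. On it, $\tilde\mu\ge\mu/2$ for large $j$. A nonzero polynomial of degree at most $r$ cannot vanish at all these points, and (c) follows.

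For (d), take $a$ with $\phi(a)<(s+\delta/2)a$, and let $R=\varepsilon^{-a}$. For large $j$ we have $\tau(R)\ge4R^{-2s-\delta}$. By (a) and the triangle inequality in $L^2(\mu)$, it follows that $\tilde\mu\{|\lambda|>R\}\ge R^{-2s-\delta}$. For $|\lambda|>R$, the mean of $(2-2\cos h\lambda)^2$ over $h\in[1/R,2/R]$ is bounded below by an absolute positive constant. Hence some $h$ in this interval satisfies $\|\Delta_h\zeta^{(k)}(0)\|_2^2\ge cR^{-2H-\delta}\ge h^{2H+2\delta}$ for large $j$. ∎

**Lemma 2**: Let $\xi$ be fractional with exponent $s=k+H$, where $k\ge0$ is an integer and $H\in(0,1]$. Put $Y_r=h^{-H}\Delta_h\xi^{(k)}(rh)$. The covariance matrix of $(Y_0,\dots,Y_N)$ has norm bounded uniformly in $N$ and $h$. Moreover, $\rho_h=EY_0Y_2$ has a nonzero limit as $h\to0$.

**Proof:** The spectral density $S_k(\lambda)=\lambda^{2k}S(\lambda)$ of $\xi^{(k)}$ is at most $C|\lambda|^{-2H-1}$. The sequence $(Y_r)$ therefore has spectral density at most

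$$C(2-2\cos\theta)^2\sum_{r\in\mathbb Z}|\theta+2\pi r|^{-2H-1},$$

which is bounded. This proves the first claim. By dominated convergence,

$$\rho_h=\int(2-2\cos\theta)^2\cos2\theta\;h^{-2H-1}S_k(\theta/h)\,d\theta\ \longrightarrow\ c\,\rho(H),$$

where $\rho(H)=\int(2-2\cos\theta)^2\cos2\theta\,|\theta|^{-2H-1}d\theta$ is continuous on $(0,1]$.

We have $(2-2\cos\theta)^2\cos2\theta=\sum_{r=0}^4(-1)^r\binom4r\cos r\theta$. For $H<1$ this gives $\rho(H)=-\kappa_HF(2H)$, with

$$\kappa_H=\int\frac{1-\cos\theta}{|\theta|^{2H+1}}\,d\theta,\qquad F(y)=\sum_{r=1}^4(-1)^r\binom4r r^{y}.$$

As a combination of four exponentials, $F$ has at most three real zeros, counted with multiplicity. They are $1,2,3$. A fractional channel has $H\ne1/2$, so $\rho(H)\ne0$ if $H<1$. Finally, $\kappa_H\sim1/(2-2H)$ as $H\to1$ and the zero at $2$ is simple, so $\rho(1)\ne0$. ∎

**Lemma 3**: Let $Y_0,\dots,Y_{N-1}$ be standard normal variables with arbitrary dependence, and let $b=N^{1/10}$. There are deterministic signs $\varsigma_r=\pm1$ such that, with probability at least $1-C/b$, all $|Y_r|\le b$ and some partial sum of $\sum_r\varsigma_rY_r$ is at least $b^2$.

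**Proof:** The event $\max_r|Y_r|>b$ has probability at most $C/b$. By Markov's inequality, the probability that more than half of the $|Y_r|$ are below $1/b$ is at most $2/b$. Fix values $Y_r$ outside these two events. Then $\sum Y_r^2\ge b^8/2$.

Take independent fair signs, and stop the partial sums when they leave $(-b^3,b^2)$ or the terms run out. The stopped sum $Z$ satisfies $EZ=0$, $Z\le2b^2$ and $|Z|\le2b^3$. Hence $P\{Z\le-b^3\}\le2/b$. Optional stopping also gives

$$P\{\text{no exit}\}\sum_rY_r^2\le EZ^2\le4b^6.$$

The total failure probability is therefore at most $C/b$. By Fubini's theorem, some fixed choice of signs does at least as well. ∎

**Lemma 4**: Let $W$ be a vector Brownian motion, and let $dY=\beta\,dt+\Sigma\,dW$ be an Itô process with $Y(0)\ne0$ almost surely. Suppose that, for a continuous adapted process $L$,

$$2\|\Sigma\|^2\le\|\Sigma\|_F^2,\qquad|\beta|\le L(t)\big(|Y|+\|\Sigma\|_F\big). \tag{3}$$

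Then almost surely $Y(t)\ne0$ for all $t$.

**Proof:** By stopping, we may take $L$ constant and the horizon finite. Let $\tau$ be the first zero of $Y$. Before $\tau$, put $w=\|\Sigma\|_F/|Y|$, $\gamma=\Sigma^TY/|Y|^2$ and $a=(w^2/2-|\gamma|^2)^{1/2}$, which is real by (3). Itô's formula gives

$$d\log|Y|=\big(a^2+Y^T\beta/|Y|^2\big)dt+\gamma^TdW.$$

Since $w\le2a+2|\gamma|$, the drift is at least

$$a^2-L(1+2a+2|\gamma|)\ge-L-L^2-2L|\gamma|.$$

Let $d\tilde W=dW-2L(\gamma/|\gamma|)\,dt$, with the last term set to zero if $\gamma=0$ or $t\ge\tau$. By Girsanov's theorem, $\tilde W$ is a Brownian motion under an equivalent measure. For $t<\tau$,

$$\log|Y(t)|\ge\log|Y(0)|-(L+L^2)t+\int_0^t\gamma^Td\tilde W.$$

The integral is a time-changed Brownian motion, so it cannot tend to $-\infty$. Hence $\tau$ is almost surely not reached. ∎

Our goal is to decide when the rank condition guarantees a causal controller that stabilizes (1) in finite time.

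## III. MAIN RESULTS

**Theorem 1:** Let Assumptions 1 and 2 and the rank condition hold, and let at most one channel be exceptional. For every $T>0$, a causal controller stabilizes (1) in time $T$, and

$$|x(t)|+|u(t)|\le\Lambda|x_0|\,e^{-1/(2(T-t))}\qquad(0\le t<T,\ |x_0|\le\varrho). \tag{4}$$

For a linear plant the stabilization is global. If $l=1$, the controller can be chosen to use only the history of the state.

**Proof:** We first construct, in Steps 1–5, gains of polynomial size that almost cancel the state of (2) in a short time. Step 6 closes the loop, and Step 7 removes the noise measurement.

*Step 1. Maneuvers.* Let $\Phi(t,t')$ be the transition matrix of $\dot x=A(\xi(t))x$. The variable

$$\Phi^*=\sup_{0\le t\le1}\|\Phi(0,t)\|\le\exp\Big(C+C\int_0^1|\xi|\,dt\Big)$$

has all moments. Given $\varepsilon>0$, let $\mathcal G_t$ be generated by the noise on $[-\varepsilon,t]$. A *maneuver* is a $\mathcal G_t$-adapted, right-continuous step process $u$ on $[0,\infty)$ that has finitely many deterministic switching times and vanishes after the last one. Its *effect* is

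$$\mathcal I(u)=\int_0^\infty\Phi(0,t)B(\xi(t))u(t)\,dt.$$

We claim that there are $q$ and $\varepsilon^*>0$ with the following property. For every $\varepsilon<\varepsilon^*$, some $m\times n$ matrix maneuver $K^\varepsilon$, vanishing for $t\ge\varepsilon$, satisfies

$$\|K^\varepsilon\|\le\varepsilon^{-q},\qquad P\{\|I_n+\mathcal I(K^\varepsilon)\|>\varepsilon\}\le\varepsilon. \tag{5}$$

Otherwise there is a sequence $\varepsilon_j\to0$ for which (5) cannot be met with $q=j$. It suffices to obtain (5) with a fixed $q$ along a subsequence.

Apply Lemma 1 to the exceptional channel, if there is one, to get $\zeta_i$ and $s_i$. For the other channels put $\zeta_i=\xi_i$, with $s_i$ equal to the exponent in the fractional case and $s_i=\infty$ in the smooth case. Properties (a)–(c) then hold for every channel. If $s_i<\infty$, write $s_i=k_i+H_i$ with $k_i$ an integer and $H_i\in(0,1]$, and put $\eta_i=\zeta_i^{(k_i)}$. If $s_i=\infty$, put $k_i=\infty$. Decrease $\alpha$ so that it is below every $H_i$.

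Let $\mathcal R$ be the ring of real polynomials in variables $z_{ir}$, indexed by the integers $0\le r\le k_i$. Call $z_{ik_i}$ a *top variable* when $k_i<\infty$. Let $\mathcal R_0$ be the subring without top variables. Put $J(t)=(\zeta_i^{(r)}(t))_{i,r}$. For $P\in\mathcal R^n$ define

$$v_P(t)=\Phi(0,t)P(J(t)),\qquad\nabla P=\sum_i\sum_{r<k_i}z_{i,r+1}\partial_{ir}P-A(z)P.$$

Here $\partial_{ir}=\partial/\partial z_{ir}$ and $A(z)=A_0+\sum_iz_{i0}A_i$; the matrix $B(z)$ is defined likewise.

Write $X=O_*(y)$ if for each $\nu<\infty$ there is $q$ such that $\|X\|_\nu\le\varepsilon^{-q}y$ for all large $j$, uniformly in the step $h$ and in times in $[0,1]$. By (b),

$$\eta_i(t+h)-\eta_i(t)=O_*(h^\beta)\qquad(0<\beta<H_i), \tag{6}$$

and the other entries of $J$ have increments $O_*(h)$. For $P\in\mathcal R_0^n$, the process $v_P$ is $C^1$, with

$$\dot v_P=v_{\nabla P}+\Phi(0,t)\big(A(\zeta)-A(\xi)\big)P(J).$$

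Hölder's inequality then gives

$$v_P,\ \dot v_P=O_*(1),\qquad\dot v_P(t+h)-\dot v_P(t)=O_*(h^\alpha). \tag{7}$$

We always take $h\in[\varepsilon^a,2\varepsilon^a]$ with $a$ large. Given $p$ and $c>0$, an error $O_*(h^c)$ is then below $\varepsilon^p$ outside an event of probability $\varepsilon^p$. By (a), the same holds for the errors caused by exchanging $\xi$ and $\zeta$.

Call $P\in\mathcal R^n$ *fast* if for every $p\ge1$ there is $q$ such that, for all large $j$, some maneuver vanishing for $t\ge\varepsilon^p$ satisfies

$$|u|\le\varepsilon^{-q},\qquad P\{|\mathcal I(u)-v_P(0)|>\varepsilon^p\}\le\varepsilon^p.$$

To prove (5), it is enough to show that all constant vectors are fast.

*Step 2. Superposition.* Sums of fast vectors are clearly fast. Now let $P$ be fast and let $Q\in\mathcal R^n$. Suppose that for every $p$ there is $q$ with the following property. For large $j$ there are at most $\varepsilon^{-q}$ deterministic times $t_r\in[0,\varepsilon^p]$ and $\mathcal G_{t_r}$-measurable weights $|c_r|\le\varepsilon^{-q}$ such that

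$$P\Big\{\Big|\sum_rc_rv_P(t_r)-v_Q(0)\Big|>\varepsilon^p\Big\}\le\varepsilon^p. \tag{8}$$

Then $Q$ is fast.

Indeed, take a maneuver for $P$ with accuracy exponent $p+2q$. Let $u_r$ be the same functional of the shifted noise $\xi(t_r+\cdot)$, started at $t_r$. By stationarity,

$$\mathcal I(u_r)=v_P(t_r)+\Phi(0,t_r)e_r,\qquad P\{|e_r|>\varepsilon^{p+2q}\}\le\varepsilon^{p+2q}.$$

The maneuver $\sum c_ru_r$ is bounded by a fixed power of $1/\varepsilon$ and vanishes for $t\ge2\varepsilon^p$. The $u_r$ may overlap, since $\mathcal I$ is linear. Outside an event of probability $2\varepsilon^p$, the effect is within $(1+\Phi^*)\varepsilon^p$ of $v_Q(0)$. As $p$ is arbitrary, $Q$ is fast.

It also suffices to have $E|c_r|\le\varepsilon^{-q}$. Truncation at $\varepsilon^{-2q-p}$ then changes some weight with probability at most $\varepsilon^p$.

*Step 3. Elementary operations.*

(i) The columns of $B(z)$ are fast. Take $u=e/h$ on $[0,h)$, with $e$ a coordinate vector.

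(ii) If $P\in\mathcal R_0^n$ is fast, so is $\nabla P$. Use $(v_P(h)-v_P(0))/h$ in (8), together with (7).

(iii) If $P$ is fast and $\pi\in\mathcal R$, then $\pi P$ is fast. Use the single weight $\pi(J(0))$.

(iv) If $\pi P$ is fast, with $0\ne\pi\in\mathcal R$ and $P\in\mathcal R^n$, then $P$ is fast. To see this, let $\pi$ have degree $d\ge1$. Choose a unit vector $e$, in the space of the variables occurring in $\pi$, at which the leading form of $\pi$ is nonzero. By (c), these entries of $J(0)$ have the law of $J'+cZe$, where $Z$ is standard normal and independent of $J'$. As a polynomial in $Z$, $\pi(J'+cZe)$ has degree $d$ and a fixed nonzero leading coefficient. Factoring it gives $P\{|\pi(J(0))|<y\}\le Cy^{1/d}$. Now use the weight $1/\pi(J(0))$, truncated at $\varepsilon^{-q}$ with $q$ large.

*Step 4. Separation of the top variables.* We show that if

$$P=P_0+\sum_{i\in\mathcal S}z_{ik_i}P_i,\qquad P_0,P_i\in\mathcal R_0^n,$$

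is fast, then $P_0$ and all $P_i$ are fast. By (iii) and induction on $|\mathcal S|$, it suffices to find one fast $P_i$ with $i\in\mathcal S$.

For $w=v_{P_i}$, (6) and (7) give $\Delta_hw=O_*(h^{1+\alpha})$ and

$$\Delta_h(\eta_iw)(t)=w(t)\Delta_h\eta_i(t)+O_*(h^{1+\alpha}).$$

Also $w(t)-w(0)=O_*(t)$. Hence, for $0\le t\le2Nh\le1/2$ and $N\ge1$,

$$\Delta_hv_P(t)=\sum_{i\in\mathcal S}v_{P_i}(0)\,\Delta_h\eta_i(t)+O_*(Nh^{1+\alpha}). \tag{9}$$

A $\mathcal G_t$-measurable multiple of $\Delta_hv_P(t)$ is an admissible combination in (8). Let $H=\min_{i\in\mathcal S}H_i$.

*Case A: a fractional channel $i\in\mathcal S$ has $H_i=H$.* Take $Y_r$ and $\rho_h$ from Lemma 2 for this channel. Let $N=\lfloor h^{-\alpha/2}\rfloor$ and

$$c_r=\frac{Y_{r-2}}{N\rho_hh^H},\qquad r=2,\dots,N+1.$$

The weight $c_r$ is $\mathcal G_{rh}$-measurable. By Lemma 2, the Gaussian quadratic form $\sum c_r\Delta_h\eta_i(rh)$ has mean one and variance at most $C/N$. For $i'\in\mathcal S\setminus\{i\}$, condition on the independent process $\eta_{i'}$ and use Lemma 2 again:

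$$E\Big|\sum_rc_r\Delta_h\eta_{i'}(rh)\Big|^2\le\frac{C}{Nh^{2H}}\|\Delta_h\eta_{i'}(0)\|_2^2.$$

All moments of a Gaussian quadratic form are comparable. Using (6) with $\beta=H-\alpha/8$, and then (9), we obtain

$$\sum_rc_r\Delta_hv_P(rh)-v_{P_i}(0)=O_*\big(N^{-1/2}h^{-\alpha/8}+Nh^\alpha\big)=O_*(h^{\alpha/8}).$$

By Step 2, $P_i$ is fast.

*Case B: only the exceptional channel $i$ has $H_i=H$.* Choose $\gamma\in(0,\alpha]$ with $H+\gamma<H_{i'}$ for all other $i'\in\mathcal S$. Then (9) becomes

$$\Delta_hv_P(t)=v_{P_i}(0)\Delta_h\eta_i(t)+O_*(Nh^{H+\gamma}). \tag{10}$$

By (d), for arbitrarily large $a$ we can choose $h\in[\varepsilon^a,2\varepsilon^a]$ with

$$\sigma:=\|\Delta_h\eta_i(0)\|_2\ge h^{H+\gamma/4}.$$

Let $N=\lfloor h^{-\gamma/4}\rfloor$ and apply Lemma 3 to $Y_r=\Delta_h\eta_i(2rh)/\sigma$, $0\le r<N$. Put $c_r=\varsigma_r/(b^2\sigma)$ if all partial sums formed before the $r$-th term are below $b^2$, and $c_r=0$ otherwise. This weight is $\mathcal G_{2rh}$-measurable.

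With probability at least $1-C/b$,

$$\sum_rc_r\Delta_h\eta_i(2rh)\in[1,1+1/b].$$

The remainders in (10) contribute $O_*(N^2h^{3\gamma/4})=O_*(h^{\gamma/4})$. Moreover, $v_{P_i}(0)=O_*(1)$ and $1/b\le Ch^{\gamma/40}$. So (8) holds for large $a$, and $P_i$ is fast.

These two cases are exhaustive because at most one channel is exceptional.

*Step 5. The rank condition.* Let $\mathbb K$ be the field of fractions of $\mathcal R$, and extend $\nabla$ and $\partial_{ir}$ to $\mathbb K^n$. Let $\mathcal N$ be the $\mathbb K$-span of the fast elements of $\mathcal R_0^n$. By (iii) and (iv), every polynomial vector in $\mathcal N$ is fast.

The columns of $B(z)$ are affine in the top variables, and so is $\nabla P$ for $P\in\mathcal R_0^n$. By (i), (ii), Step 4 and the product rule, $\mathcal N$ contains the columns of $B(z)$ and is invariant under $\nabla$.

Choose a basis of $\mathcal N$ in $\mathcal R_0^n$. It involves finitely many variables and no top variable. For each $i$, it therefore omits some variable $z_{ir}$, and $\mathcal N$ is invariant under the corresponding $\partial_{ir}$. Direct computation gives the commutators

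$$[\partial_{ir},\nabla]=\partial_{i,r-1}\quad(r\ge1),\qquad[\partial_{i0},\nabla]=-A_i.$$

Hence $\mathcal N$ is invariant under $\partial_{i0}$ and $A_i$ for all $i\ge1$.

The real subspace $\mathcal N\cap\mathbb R^n$ thus contains the columns of $B_i=\partial_{i0}B(z)$ and of $B_0=B(z)-\sum_iz_{i0}B_i$. It is invariant under $A_1,\dots,A_l$. It is invariant under $A_0$ as well, because $A_0w=-\nabla w-\sum_iz_{i0}A_iw$ for constant $w$. By the rank condition it equals $\mathbb R^n$. All constant vectors are fast, and (5) is proved.

*Step 6. The closed loop.* Put $t_0=0$, $t_k=T-1/(k+k_0)$ for $k\ge1$, and $\delta_k=t_{k+1}-t_k$. Take $k_0$ so large that $\delta_k<\varepsilon^*$ and $t_k-\delta_k\ge T/2$ for $k\ge1$. Let $K_0=0$, and for $k\ge1$ let $K_k$ be $K^{\delta_k}$ shifted to start at $t_k$. Then $\|K_k\|\le\gamma_k:=C(k+1)^{2q}$, where we may take $\gamma_k\ge1$.

Fix a smooth deterministic function $d:[0,T]\to\mathbb R^m$, which is needed only in Step 7. With $x_k=x(t_k)$, define

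$$u(t)=K_k(t)x_k+|x_k|\,d(t)\quad(t_k\le t<t_{k+1}),\qquad u(t)=0\quad(t\ge T). \tag{11}$$

By (5) and the Borel–Cantelli lemma, almost surely

$$M_k:=I_n+\int_{t_k}^{t_{k+1}}\Phi(t_k,t)B(\xi(t))K_k(t)\,dt\ \longrightarrow\ 0.$$

Fix such a noise path. For $|x|+|u|\le1$, the right sides of (1) and (2) differ by at most $C(1+|\xi|)(|x|+|u|)^2$. Gronwall's inequality and variation of constants give a constant $C_1\ge1$, depending on $\max_{[0,T]}|\xi|$ but not on $k$, with the following property. If $C_1\gamma_k|x_k|<1$, the solution exists on $[t_k,t_{k+1}]$, and

$$|x|+|u|\le C_1\gamma_k|x_k|\ \text{ on }[t_k,t_{k+1}),\qquad|x_{k+1}|\le C_1\big(\|M_k\|+\delta_k+\gamma_k^2|x_k|\big)|x_k|.$$

Set

$$\pi_k=\prod_{r<k}\big(C_1\|M_r\|+C_1\delta_r+\tfrac14\big),\qquad\varrho=\Big(4C_1\sup_k\gamma_k^2\pi_k\Big)^{-1}.$$

Since $\pi_k=O(2^{-k})$, we have $\varrho>0$. For $|x_0|\le\varrho$, induction gives $|x_k|\le\pi_k|x_0|$. On the $k$-th interval $1/(T-t)\le k+k_0+1$, and $\log2>1/2$, so (4) follows. In particular $x(T)=0$, and the state remains there.

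For a linear plant the closed loop is positively homogeneous in $x_0$. The conclusion then holds for all $x_0$.

*Step 7. State feedback for $l=1$.* If $A_1=0$ and $B_1=0$, apply Steps 1–5 with no noise channel. The gains are then deterministic, and (11) is a state feedback.

Otherwise put $\chi(y)=\det(yI-A_0)$ and

$$G(y)=A_1\operatorname{adj}(yI-A_0)B_0+\chi(y)B_1.$$

This polynomial matrix is nonzero. Indeed, $G\equiv0$ would give $B_1=0$ and $A_1A_0^rB_0=0$ for all $r$. Then $\mathcal V$ would be spanned by the columns of the $A_0^rB_0$, and the rank condition would force $A_1=0$. Choose $\omega>0$ and $d_0\in\mathbb R^m$ with $G(\omega)d_0\ne0$, and take $d(t)=e^{\omega t}d_0$ in (11).

Let $|x_0|\le\varrho$ and $x_k\ne0$. Suppose that $g_1(x(t),u(t))$ vanishes on an open subinterval of $[t_k,t_{k+1})$. We may assume that $K_k$ is constant on it. There $\dot x=f(x,u)$, so $x$, $u$ and their derivatives up to order $n+1$ are $O(\gamma_k|x_k|)$. Write

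$$\dot x=A_0x+B_0u+r_0,\qquad0=A_1x+B_1u+r_1.$$

The remainders $r_0,r_1$ and their derivatives up to order $n+1$ are $O(\gamma_k^2|x_k|^2)$. The first equation gives $\chi(D)x=\operatorname{adj}(DI-A_0)(B_0u+r_0)$. Applying $D\chi(D)$ to the second therefore yields

$$|x_k|\,\omega e^{\omega t}G(\omega)d_0=DG(D)u=O(\gamma_k^2|x_k|^2).$$

Since $\gamma_k^2|x_k|\le\varrho\sup_k\gamma_k^2\pi_k$, this is impossible after $\varrho$ is decreased. For a linear plant the remainders are zero, and no restriction on $x_0$ is needed.

Hence $g_1\ne0$ at a dense set of times. At those that are not switching times,

$$\xi=g_1^T(\dot x-f)/|g_1|^2.$$

By continuity, the past state and input determine the past noise. This remains true until some $x_k=0$, after which $u=0$. By induction over the switching times, (11) is a function of the state history alone. ∎

**Remark 1**: The gains use the noise only on $[T/2,T]$. Steps 6 and 7 use only continuity of the noise and the convergence $M_k\to0$. Theorem 1 therefore extends to every continuous noise, Gaussian or not, whose law on $[T/2,T]$ is absolutely continuous with respect to one covered by the theorem. ∎

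**Remark 2**: Theorem 1 is an existence result. The controller depends on the noise spectra and uses exact measurements. Its gain is not bounded as $t\to T$, although the input tends to zero. The exponent $q$ comes from a compactness argument, and no moment of $\Lambda$ is asserted to be finite. ∎

**Corollary 1:** Let the plant be linear, let Assumption 2 hold, and let at most one channel be exceptional. The following are equivalent.

(I) The rank condition holds.

(II) For every $T>0$, a causal controller stabilizes the plant globally in time $T$.

(III) From every $x_0$, some input, possibly depending on the future of the noise, reaches the origin with positive probability.

**Proof:** Theorem 1 shows that (I) implies (II), and (II) clearly implies (III). If $\mathcal V\ne\mathbb R^n$, the class of $x$ modulo $\mathcal V$ solves a homogeneous linear equation that does not contain $u$. It never vanishes when $x_0\notin\mathcal V$, so (III) fails. ∎

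**Corollary 2:** Let the hypotheses of Theorem 1 hold. Suppose there is a locally Lipschitz feedback $u=\kappa(x)$, with $\kappa(0)=0$, under which almost surely all solutions, from all initial times and states, exist for all later times and tend to zero. Then a causal controller stabilizes (1) in time $T$ and has an almost surely finite settling time for every $x_0\in\mathbb R^n$.

**Proof:** Decrease $\varrho$ so that $\Lambda\varrho<1$. An *attempt* at time $jT$ runs the shifted controller (11) for a time $T$, and is abandoned as soon as $|x|+|u|\ge1$. At all other times $u=\kappa(x)$. The attempt succeeds if $|x(jT)|\le\varrho_j$, where $\varrho_j$ is the shifted radius.

Let $\mathcal F_t$ be generated by the noise on $[0,t]$. Make an attempt at time $0$, and at each $jT$ for which

$$P\{|x(jT)|\le\varrho_j\mid\mathcal F_{jT}\}\ge\tfrac12.$$

Since $\varrho_j$ is $\mathcal F_{(j+1)T}$-measurable, the conditional Borel–Cantelli lemma shows that infinitely many attempts almost surely include a success.

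On the event that there are only finitely many attempts, $x(t)\to0$. For every $y>0$ we then have $P\{\varrho_j<y\mid\mathcal F_{jT}\}>1/2$ for all large $j$. By Fatou's lemma and Markov's inequality, this event has probability at most $2P\{\varrho<y\}$. Letting $y\to0$ shows that it is null. ∎

The next theorem shows that the restriction to one exceptional channel cannot be removed.

**Theorem 2:** Let Assumption 2 hold. In each case below, every causal input with locally integrable paths gives

$$P\{x(t)=0\text{ for some }t\ge0\}=0.$$

(I) There are $l\ge2$ channels, all rational of relative degree one. The plant is linear, $x_0$ is not in the range of $B_0$, and either

- $[B_0,B_1,\dots,B_l]$ has full column rank, or
- $B_1=\dots=B_l=0$ and $[B_0,A_0B_0,A_1B_0,\dots,A_lB_0]$ has full column rank.

(II) The channels $\xi_1,\xi_2$ are rational, of relative degrees $k_1+1$ and $k_2+1$. With any $\delta\ne0$ and $N=\max\{k_1,k_2\}+2$, the plant is

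$$w^{(N)}=u,\qquad\dot x_i=-i\,x_i+w+\delta\,\xi_i\,w^{(k_i+1)}\quad(i=1,2), \tag{12}$$

with state $(x_1,x_2,w,\dots,w^{(N-1)})$ starting from $(1,0,\dots,0)$.

**Proof:** By spectral factorization, we may realize the rational channels as outputs of stable filters driven by independent Brownian motions $W_i$. Use the filtration generated by these motions, the initial filter states and the entire paths of any other channels. Causal inputs are adapted to it. A channel of relative degree $k_i+1$ satisfies

$$d\xi_i^{(k_i)}=a_i(t)\,dt+\sigma_i\,dW_i,$$

with $\sigma_i\ne0$ and $a_i$ continuous and adapted. Below, $L$ denotes continuous adapted processes. In each case we construct a process $Y$ that satisfies (3) and vanishes whenever the state does.

*Step 1.* Suppose $[B_0,\dots,B_l]$ has full column rank. Complete its columns to a basis, with the added columns forming a matrix $R$. Write $x=B_0w+\sum_iB_ix_i+Rz$. Up to terms bounded by $L|x|$,

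$$\dot w=u,\qquad\dot x_i=\xi_iu,\qquad\dot z=0.$$

Put $y_i=(x_i-\xi_iw)/\sigma_i$ and $Y=(y_1,\dots,y_l,z)$. The input cancels, and

$$dy_i=\beta_i\,dt-w\,dW_i,\qquad|\beta_i|\le L|x|.$$

The diffusion matrix of $Y$ has $l\ge2$ orthogonal columns of length $|w|$. Also $|x|\le L(|Y|+|w|)$. Thus (3) holds. For every $x_0\ne0$ we have $Y(0)\ne0$ almost surely, because $\xi_1(0)$ has a density. Lemma 4 gives the claim.

*Step 2.* In the second alternative of (I), let $\Pi$ be the projection onto a complement of the range of $B_0$, along that range. Write $x=\hat x+B_0v$ with $\hat x=\Pi x$. Then

$$\dot{\hat x}=\Pi A(\xi)\hat x+\Big(\Pi A_0B_0+\sum_i\xi_i\Pi A_iB_0\Big)v.$$

Step 1 applies to this plant, with the continuous adapted input $v$ and with $\hat x(0)\ne0$.

*Step 3.* For (12), put

$$y_i=x_i-\delta\sum_{r=0}^{k_i}(-1)^r\big[(D+i)^r\xi_i\big]\,w^{(k_i-r)}\qquad(i=1,2).$$

Under $D+i$ the sum telescopes, and we obtain

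$$dy_i=(-i\,y_i+b_i(t)w)\,dt-(-1)^{k_i}\delta\sigma_iw\,dW_i,$$

with $b_i$ continuous and adapted. The process $Y=(y_1/\sigma_1,y_2/\sigma_2)$ satisfies (3), and $Y(0)\ne0$. Lemma 4 applies again. ∎

**Remark 3**: The first alternative in (I) holds on an open dense set of linear plants when $n\ge(l+1)m$. The second holds on an open dense set of the linear plants whose noise gain does not involve $u$, when $n\ge(l+2)m$. The rank condition is also generic in both classes. Neither alternative depends on the noise intensity. ∎

**Corollary 3:** Let Assumption 2 hold, and let every channel be smooth, fractional or rational. The rank condition implies causal finite-time stabilizability of all linear plants if and only if at most one channel is rational.

**Proof:** Sufficiency is Theorem 1. For necessity, the noise-free part of (12) is controllable: its transfer functions from $u$ to the states are

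$$y^{-1},\ \dots,\ y^{-N},\quad y^{-N}(y+1)^{-1},\quad y^{-N}(y+2)^{-1},$$

and these are linearly independent. So (12) satisfies the rank condition. By Theorem 2(II) and scaling, it has arbitrarily small initial states from which the origin cannot be reached. ∎

## IV. ILLUSTRATIVE EXAMPLES

**Example 1:** Take four integrators with two uncertain couplings:

$$\dot x_1=x_2+\delta\xi_1x_4,\qquad\dot x_2=x_3+\delta\xi_2x_4,\qquad\dot x_3=x_4,\qquad\dot x_4=u.$$

Here $[B_0,A_0B_0,A_1B_0,A_2B_0]=[e_4,e_3,\delta e_1,\delta e_2]$.

Let $\xi_1,\xi_2$ be independent OU processes and $\delta\ne0$. By Theorem 2, no causal input reaches the origin from a state off the $x_4$-axis. The obstruction is causality. The controllability Gramian on $[0,T]$ is invertible whenever $|\delta|\max_{[0,T]}|\xi|$ is small, so a controller with preview would succeed with probability tending to one as $\delta\to0$.

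By Theorem 1, each of the following changes makes the plant globally stabilizable in any time, for every $\delta$:

- taking $\xi_1=\xi_2$, so that there is a single channel;
- replacing one spectral density by the von Kármán density $c(1+\lambda^2)^{-5/6}$, which is fractional with $s=1/3$;
- cutting one spectral density off above any finite frequency.

The second example of [1] describes its noise both by a first-order filter and by a band-limited spectrum. With two independent channels, these descriptions give opposite answers to the stabilization problem.

**Example 2:** Take

$$\dot x_1=x_1+\xi\sin x_2,\qquad\dot x_2=x_1^2+u.$$

Without noise, the first coordinate is unstable and uncontrollable. However, $B_0=e_2$ and $A_1B_0=e_1$, so the rank condition holds. For every $\xi$ satisfying Assumption 2 and every $T>0$, a feedback of the state history stabilizes the origin locally in time $T$.

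**Example 3:** Infinite spectral support is needed. If the support is finite, then $\pi(D)\xi=0$ for a real polynomial $\pi$ of some degree $N\ge1$. The linear plant

$$w^{(N+1)}=u,\qquad\dot y=\xi\,\pi(-D)w$$

satisfies the rank condition. Start from $y=1$ and $w=\dots=w^{(N)}=0$. At any time $t$ when $w,\dots,w^{(N)}$ all vanish, integration by parts gives

$$y(t)=1+\int_0^tw\,\pi(D)\xi\,dt'=1.$$

So the origin is unreachable. For a single zero-mean stationary Gaussian channel with Hölder paths, the rank test is therefore valid for all linear plants exactly when the spectral support is infinite.

## V. CONCLUSION

Under Assumptions 1 and 2, with at most one exceptional channel, a rank condition on the linearization guarantees local stabilization in any prescribed time, whatever the noise intensity. For linear plants it characterizes global finite-time stabilizability. With two rational channels the test fails, and under OU noise it fails generically in high enough order. Classifying the plants that remain stabilizable under several rational channels is open. So are state-only feedback with several channels and stabilization by memoryless feedback.

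## REFERENCES

[1] S. Sanjari and M. Tahmasebi, "Finite-time stability analysis for random nonlinear systems," arXiv:1606.04469, 2016.

[2] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, pp. 751–766, 2000.

[3] J. Yin, S. Khoo, Z. Man, and X. Yu, "Finite-time stability and instability of stochastic nonlinear systems," *Automatica*, vol. 47, pp. 2671–2677, 2011.

[4] W. Li and M. Krstic, "Stochastic nonlinear prescribed-time stabilization and inverse optimality," *IEEE Trans. Autom. Control*, vol. 67, pp. 1179–1193, 2022.

[5] Ö. Bingöl, "From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures," arXiv:2610.11964, 2026.

[6] Z. Wu, "Stability criteria of random nonlinear systems and their applications," *IEEE Trans. Autom. Control*, vol. 60, pp. 1038–1049, 2015.

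[7] R. Buckdahn, M. Quincampoix, and G. Tessitore, "A characterization of approximately controllable linear stochastic differential equations," in *Stochastic Partial Differential Equations and Applications VII*, Chapman & Hall/CRC, 2006.

[8] Q. Lü and Y. Wang, "A unified Kalman-type classification of controllability for linear stochastic systems," arXiv:2610.14975, 2026.

[9] V. Barbu and L. Tubaro, "Exact controllability of stochastic differential equations with multiplicative noise," arXiv:1711.01139, 2017.

[10] Y. Wang, D. Yang, J. Yong, and Z. Yu, "Exact controllability of linear stochastic differential equations and related problems," arXiv:1603.07789, 2016.

[11] Q. Lü and Y. Wang, "Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations," arXiv:2611.35354, 2026.

[12] Z. Sun, S. S. Ge, and T. H. Lee, "Controllability and reachability criteria for switched linear systems," *Automatica*, vol. 38, pp. 775–786, 2002.

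[13] L. M. Silverman and H. E. Meadows, "Controllability and observability in time-variable linear systems," *SIAM J. Control*, vol. 5, pp. 64–73, 1967.

[14] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, pp. 295–312, 1992.

[15] V. Jurdjevic, *Geometric Control Theory*. Cambridge University Press, 1997.

[16] R. M. Dudley, "Wiener functionals as Itô integrals," *Ann. Probab.*, vol. 5, pp. 140–141, 1977.

[17] L. C. G. Rogers, "Arbitrage with fractional Brownian motion," *Math. Finance*, vol. 7, pp. 95–105, 1997.

[18] J.-M. Coron and H.-M. Nguyen, "Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach," *Arch. Ration. Mech. Anal.*, vol. 225, pp. 993–1023, 2017.

[19] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
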